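# The Order of the Bayes Risk in Gaussian Linear Bandits With Informative Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a bandit problem in which the mean reward of each arm is a known affine function of an unknown vector $Z\in\mathbb R^d$. The optimal $T$-period Bayes risk is known to have order $\log T$ in a scalar model, $\log^2T$ for independent arms, and $\sqrt T$ for a sphere of arms. We determine it, up to constant factors, for every compact set of arms whose slopes span $\mathbb R^d$ and are bounded away from zero. We assume Gaussian noise and a prior with a positive, suitably regular density, such as a nondegenerate Gaussian. Unless one arm is always best, the risk has order $\log T+\mathsf E[\Lambda_T(Z)]$, where $\Lambda_T$ is an explicit function of the geometry of the arms. No logarithmic factor is lost, and one policy attains this order without knowing the prior or the horizon. We deduce a gap in the possible rates: the risk has order $\log T$ when $d=1$, and at least $\log^2T$ for every such set of arms when $d\ge2$. Every rate $\log^aT$ with $a\ge2$, and every rate $T^\alpha$ with $0<\alpha\le1/2$, occurs with $d=2$. Throughout, the dimension is fixed and the constants may depend on it.**

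***Index Terms*—Bayes risk, convex geometry, greedy policy, linear bandit.**

## I. Introduction

When the arms of a bandit are correlated, each play carries information about arms that were not played. Mersereau, Rusmevichientong, and Tsitsiklis [1] measured the value of this information for rewards that are affine in one unknown scalar. A greedy policy then has Bayes risk $O(\log T)$, whatever the number of arms. By contrast, Lai [2] had shown that order $\log^2T$ is unavoidable for independent arms with regular priors. The authors of [1] closed by asking about multivariate uncertainty, and a third rate, $\sqrt T$, was soon found for arms that form a sphere [3].

These rates come from separate arguments. They do not give the risk for a general set of arms, and they do not say whether the advantage found in [1] can survive in higher dimension. We answer both questions. Since that advantage is a single factor of $\log T$, a characterization that ignores logarithmic factors would not suffice.

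An arm is a pair $\ell=(\eta_\ell,u_\ell)$ in a known compact set $\mathcal L\subset\mathbb R\times\mathbb R^d$. We call $u_\ell$ its *slope*. Playing $\ell$ in period $t$ yields

$$X^t_\ell=f_\ell(Z)+E^t,\qquad f_\ell(z)=\eta_\ell+u_\ell\cdot z, \tag{1}$$

where $Z$ is drawn once from a prior and $E^t$ is noise. Let

$$g(z)=\max_\ell f_\ell(z),\qquad \Delta_\ell(z)=g(z)-f_\ell(z).$$

A policy $\Psi$, possibly randomized, selects an arm $J_t$ on the basis of earlier plays and rewards. We define

$$\mathrm{Regret}(z,T,\Psi)=\sum_{t=1}^T\mathsf E[\Delta_{J_t}(z)\mid Z=z],\qquad \mathrm{Risk}(T,\Psi)=\mathsf E[\mathrm{Regret}(Z,T,\Psi)],$$

and $\mathrm{Risk}^*(T)=\inf_\Psi\mathrm{Risk}(T,\Psi)$. The infimum includes policies that depend on $T$ and on the prior.

A useful example is the model of [1] with an unknown baseline added to all rewards:

$$X^t_\ell=Z_1+\eta_\ell+v_\ell Z_2+E^t. \tag{2}$$

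The baseline $Z_1$ has no effect on which arm is best. Nevertheless, we will see that it raises the risk to at least order $\log^2T$, and that the resulting rate depends on the fine structure of the set of arms.

### A. Related Literature

The closest results on Bayes risk are [1]–[3]. Besides the sphere, [3] gives upper bounds for strongly convex and for finite sets of arms. Lai's lower bound is revisited in [4], and finite-time logarithmic upper bounds appear in [5]. Conditions under which structure permits bounded regret at a fixed parameter are studied in [6].

A second stream fixes the parameter and seeks the coefficient of $\log T$ in the regret. It begins with Lai and Robbins [7] and Graves and Lai [8], and [9] treats linear models with finitely many arms. Our function $\Lambda_T$ is a finite-horizon relative of their optimization problems. Nonasymptotic versions are developed in [10], [11], and logarithmic regret with infinitely many arms is considered in [12]. The asymptotic coefficient does not determine the Bayes risk: it vanishes almost everywhere in the model of [1] with finitely many arms, and it is not integrable in the model of [2].

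A third stream takes the worst case over sets of arms. The minimax regret has order $d\sqrt T$ [13], and upper bounds without logarithmic factors are now available [14], [15]. Ellipsoids are treated in [16]. To our knowledge, no earlier result identifies the order of the Bayes risk for a general set of arms, even when $d=2$.

We borrow several tools. Our estimation step uses barycentric spanners [17] with the inverse-gap weights of [18]. This combination appears in [19], and a related design in [20]. Our bound on the cost of greedy play adapts the curvature argument of [1]. The lower bound combines the usual change of measure [7], [21] with a covering argument of the kind used for slowly varying metrics [22].

### B. Contributions and Organization

All results are under Assumption 2.1 below. Our contributions are 1) a formula for the optimal Bayes risk that is accurate up to constant factors, 2) a policy that attains it without using the prior or the horizon, and 3) a gap in the possible growth rates, together with a continuum of rates above the gap.

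Section II contains the formula (Theorem 2.1). The upper bound comes from a greedy policy that monitors its own possible losses and restarts with a doubled budget when they become too large (Theorem 2.2). The lower bound shows that a policy with regret well below $\Lambda_T$ on some set of parameters must pay for this on a nearby set (Theorem 2.3).

Section III evaluates the formula. Theorem 3.1 shows that, within our class, the scalar model of [1] is the only one that escapes Lai's $\log^2T$ bound. Theorem 3.2 constructs rates ranging from $\log^2T$ to $\sqrt T$ in model (2).

## II. The Order of the Bayes Risk

We write $|\cdot|$ for the Euclidean norm, and also for the length of a subset of $\mathbb R$.

*Assumption 2.1:*

a) The set $\mathcal L$ is compact. Its slopes span $\mathbb R^d$, are not all equal, and satisfy $0<\underline u\le|u_\ell|\le\overline u$.

b) The variables $E^t$ are independent standard normal, and independent of $Z$.

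c) The prior has a positive, continuously differentiable density $p$, with $|\nabla\log p(z)|\le L(1+|z|)$ for some $L$, and $\mathsf E|Z|^3<\infty$.

The bounds on the slopes are those of Assumption 3.1(b) in [1]. They say that every arm is informative. If all slopes were equal, one arm would always be best and the optimal risk would be zero. Part (c) holds for every nondegenerate Gaussian prior.

Positive constants $c,C,c_1,\dots$ depend only on $d,\underline u,\overline u$. Primed constants may also depend on $\mathcal L$ and $p$. No constant depends on $T$, $z$, or the policy, and unnumbered constants may change from line to line. We write $F\asymp G$ if $c'G\le F\le C'G$. For functions of $T$, this is required for all $T\ge2$. We set $\kappa=\overline u/\underline u$ and $\Gamma(z)=1+\max_\ell\Delta_\ell(z)$, so that $\Gamma(z)\le C'(1+|z|)$.

The function $g$ is convex and $\overline u$-Lipschitz. Call $z$ *regular* if $g$ is differentiable at $z$, as it is almost everywhere. At a regular point, the best arm has slope $\nabla g(z)$. For any $z$ and $R>0$, define the norm

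$$\|h\|_{z,R}=\max_\ell\frac{R\,|u_\ell\cdot h|}{\sqrt{1+R\Delta_\ell(z)}}.$$

For regular $z$, let

$$\Lambda_T(z)=\min\Big\{R\ge1:\ T\,[g(z+h)-g(z)]\le R\,e^{\|h\|_{z,R}^2}\ \text{ whenever }\nabla g(z)\cdot h=0\Big\}. \tag{3}$$

To interpret (3), think of $R$ as a budget for regret. It pays for about $R/\Delta_\ell$ plays of a clearly inferior arm, and about $R^2$ plays of an arm whose gap is too small to detect. Thus $\|h\|^2_{z,R}$ measures the evidence that the budget can buy against the alternative $z+h$. If $\nabla g(z)\cdot h=0$, the best arm at $z$ cannot reveal this alternative, and playing it throughout would lose $T[g(z+h)-g(z)]$ if the alternative were true. The quantity $\Lambda_T(z)$ is the smallest budget that covers every such loss, discounted by the chance of overlooking the alternative.

We will analyze the following policy. An arm is *greedy for* $y$ if it maximizes $f_\ell(y)$, with ties broken by a fixed measurable rule.

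**MONITORED GREEDY POLICY (MG)**

**Initialization:** Set $K=1600d^2$.

**Description:** For phases $k=1,2,\dots$, set $R=2^k$, discard all earlier data, and proceed as follows.

1) *Estimation.* For stages $i=0,\dots,k$:
   - Let $n_\ell=1$ if $i=0$, and $n_\ell=4^i/(1+2^i\Delta_\ell(Y_{i-1}))$ otherwise.
   - Choose $d$ arms whose vectors $\sqrt{n_\ell}\,u_\ell$ have the largest absolute determinant, and play each $\lceil Kn_\ell\rceil$ times.
   - Let $Y_i$ be the point at which their functions $f_\ell$ equal their sample means in this stage.

2) *Greedy play.* Let $\ell_0$ be greedy for $Y_k$, and let $N_j=2^jR^2$. For epochs $j=0,1,\dots$:
   - Play $\ell_j$ for $2N_j$ periods. Let $x_j$ and $x'_j$ be the average rewards in the first and second halves.
   - Let $\hat Y_j$ be the Euclidean projection of $Y_k$ onto $\{y:f_{\ell_j}(y)=x_j\}$, and let $\ell_{j+1}$ be greedy for $\hat Y_j$.
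   - Compute the charge
   $$Q_{j+1}=N_{j+1}\sup_y\ \Delta_{\ell_{j+1}}(y)\exp\Big(-\|y-Y_k\|^2_{Y_{k-1},R}-\frac{N_j}{4}\big(f_{\ell_j}(y)-x'_j\big)^2\Big).$$
   - If $Q_1+\dots+Q_{j+1}>R$, end the phase.

**Output:** The sequence of arms played.

Our main result is the following.

*Theorem 2.1 (Order of the Bayes Risk):* Under Assumption 2.1,

$$\mathrm{Risk}^*(T)\ \asymp\ \mathrm{Risk}(T,\mathrm{MG})\ \asymp\ \log T+\mathsf E[\Lambda_T(Z)].$$

This follows at once from the next two theorems. To state the first, let $z$ be regular and define

$$D(h)=g(z+h)-g(z)-\nabla g(z)\cdot h,\qquad \tau(r)=\max_{|h|\le r}D(h),$$

$$\tau_N=\sup_{s\ge1}s^{-3}\tau(s/\sqrt N),\qquad M_T(z)=\sum_{N\in\{1,2,4,\dots\},\ N\le T}N\tau_N.$$

The dependence of $D$ and $\tau$ on $z$ is suppressed. Note that $D$ is nonnegative and convex.

*Theorem 2.2 (Regret Bound):* Under Assumption 2.1, for every regular $z$ and $T\ge2$,

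$$\mathrm{Regret}(z,T,\mathrm{MG})\le C\big(\Lambda_T(z)+M_T(z)+\Gamma(z)^2\big).$$

Moreover, $\mathsf E[M_T(Z)]\le C'\log T$.

*Theorem 2.3 (Lower Bound):* Under Assumption 2.1, for every policy $\Psi$ and $T\ge2$,

$$\mathrm{Risk}(T,\Psi)\ge c\,\mathsf E[\Lambda_T(Z)]-C'\qquad\text{and}\qquad\mathrm{Risk}(T,\Psi)\ge c'\log T.$$

The term $\log T$ is the cost of following the one scalar that the best arm reveals for free, and it is the whole risk in [1]. The term $\mathsf E[\Lambda_T(Z)]$ is the cost of learning the remaining directions. The constants multiplying it depend neither on the number of arms nor on the prior.

The result also covers discounting, because

$$\sum_{t\ge1}\beta^t\,\mathsf E[\Delta_{J_t}(Z)]=(1-\beta)\sum_{T\ge1}\beta^T\,\mathrm{Risk}(T,\Psi).$$

Since MG does not use the horizon and $\mathrm{Risk}^*(1)>0$, its discounted loss is within a constant factor of the minimum, uniformly over $\beta\in(0,1)$.

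### A. Properties of the Local Norms

For a given $R$, write $\phi_\ell(z)=\sqrt{1+R\Delta_\ell(z)}$.

*Lemma 2.4:*

a) We have $\|h\|_{z,R}\le R\overline u|h|$. If $R'\le R$, then
$$(R'/R)^2\|h\|^2_{z,R}\le\|h\|^2_{z,R'}\le(R'/R)\|h\|^2_{z,R}.$$

b) If $s=\|h\|_{z,R}$, then
$$-s\le R\,[g(z+h)-g(z)]\le s+s^2/4.$$
Furthermore, $\phi_\ell(z)$ and $\phi_\ell(z+h)$ are within a factor $1+2s$ of each other, and so are the norms $\|\cdot\|_{z,R}$ and $\|\cdot\|_{z+h,R}$.

*Proof:* Part (a) is immediate from the definition. For (b), write $\phi=\phi_\ell(z)$ and $\tilde\phi=\phi_\ell(z+h)$, so that $R|u_\ell\cdot h|\le s\phi$. Then

$$R\,[f_\ell(z+h)-g(z)]\le s\phi-\phi^2+1\le s+s^2/4,$$

because $\phi\ge1$. Maximizing over $\ell$ gives the upper bound. A best arm at $z$ gives the lower bound. It follows that

$$-2s\phi\le\tilde\phi^2-\phi^2\le2s\phi+s^2/4.$$

Hence $|\tilde\phi-\phi|\le2s$. Both numbers are at least one, which proves the remaining claims. ∎

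By part (a), the condition in (3) is preserved when $R$ increases. By part (b) and the inequality $s+s^2/4\le e^{s^2}$, it holds at $R=\sqrt T$. Thus $1\le\Lambda_T(z)\le\sqrt T$.

At a regular $z$, we write $u^*=\nabla g(z)$. We will repeatedly use the identity

$$\Delta_\ell(z+h)=\Delta_\ell(z)+D(h)-(u_\ell-u^*)\cdot h\ \ge0. \tag{4}$$

We also set $q=u^*/|u^*|^2$ and decompose any $h$ as $h_\perp+\alpha q$, where $\alpha=u^*\cdot h$ and $u^*\cdot h_\perp=0$. Then

$$|\alpha|\le\|h\|_{z,R}/R,\qquad |u_\ell\cdot q|\le\kappa,\qquad \|\alpha q\|_{z,R}\le\kappa R|\alpha|. \tag{5}$$

### B. Regret Bounds: Proof of Theorem 2.2

Fix a regular $z$, condition on $Z=z$, and abbreviate $\Lambda=\Lambda_T(z)$, $M=M_T(z)$, and $\Gamma=\Gamma(z)$. We will show that a phase with budget $R=2^k$ costs about $R$, and that it is unlikely to end once $R$ is large compared with $\Lambda+M$.

For stage $i$ of this phase, define the errors

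$$a_i=\max_\ell\sqrt{n_\ell}\,|u_\ell\cdot(Y_i-z)|,\qquad s_i=\|Y_i-z\|_{z,2^i}.$$

For $i\ge1$, we have $a_i=\|Y_i-z\|_{Y_{i-1},2^i}$.

*Lemma 2.5:* We have $\mathsf E[e^{a_i^2}]\le2$ and $\mathsf E[s_i^2]\le36^{-2}$. The expected regret of Step 1 is at most $C(R+k\Gamma)$.

*Proof:* By Cramer's rule and maximality of the determinant, each vector $\sqrt{n_\ell}u_\ell$ is a combination of the $d$ chosen vectors with coefficients in $[-1,1]$. Hence $a_i^2\le(d/K)\chi$, where $\chi$ is chi-squared with $d$ degrees of freedom given the earlier stages. This proves the first bound, and shows that the conditional mean of $a_i^2$ is at most $40^{-2}$.

We have $s_0\le a_0$. For $i\ge1$, Lemma 2.4 gives $\|Y_{i-1}-z\|_{z,2^i}\le2s_{i-1}$, and therefore $s_i\le(1+4s_{i-1})a_i$. The second bound follows by induction, since $(1+4/36)/40=1/36$.

Stage 0 costs at most $dK\Gamma$. At stage $i\ge1$, Lemma 2.4(b) gives $n_\ell\Delta_\ell(z)\le2^i(1+4s_{i-1})^2$, and rounding adds at most $d\Gamma$. Summing over the stages proves the last claim. ∎

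*Lemma 2.6:* The expected regret of the entire phase, even with no limit on its duration, is at most $C(R+k\Gamma)$.

*Proof:* Since $\phi_{\ell_0}(Y_k)=1$, Lemma 2.4(b) gives

$$1+R\Delta_{\ell_0}(z)\le(1+2s_k)^2. \tag{6}$$

Thus epoch 0 has expected regret at most $CR$.

Let $W_j=\sqrt{N_j}\,(x_j-f_{\ell_j}(z))$, and define $W'_j$ from $x'_j$ in the same way. Condition on the history up to the middle of epoch $j$. Then

$$b=N_{j+1}\Delta_{\ell_{j+1}}(z)\,e^{-a_k^2}$$

is determined, while $W'_j$ is standard normal. Taking $y=z$ in the charge gives $Q_{j+1}\ge be^{-W_j'^2/4}$. We have $\mathsf E[e^{W_j'^2/4}]=\sqrt2$ and $\mathsf E[e^{-W_j'^2/4}]=\sqrt{2/3}$. Hence, conditionally,

$$b\Pr(Q_{j+1}\le R)\le\sqrt2\min\{b,R\}\le\sqrt3\,\mathsf E[\min\{Q_{j+1},R\}],$$

where the first step is Markov's inequality.

Epoch $j+1$ is played only if $Q_{j+1}\le R$, and it then costs $2be^{a_k^2}$. On every sample path, the sum of $\min\{Q_j,R\}$ over all charges computed in the phase is at most $2R$. The epochs after the first therefore cost at most $4\sqrt3\,R\,\mathsf E[e^{a_k^2}]$ in expectation. Lemma 2.5 completes the proof. ∎

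The independent second half of each epoch is what allowed us to avoid a union bound over epochs.

Definition (3) concerns directions orthogonal to the best arm, whereas the policy observes an arm that is only nearly best. The next lemma connects the two. Its proof is in Appendix A.

*Lemma 2.7:* Let $\gamma=1/(256\kappa^2)$. There is a constant $C_1$ with the following property. Suppose that $R$ and $N$ are powers of two with $R\ge C_1(\Lambda+M)$ and $R^2\le N\le T$, and that $\Delta_\ell(z)\le R/N$. Define the norm $\sigma$ by

$$\sigma(h)^2=\|h\|^2_{z,R}+N(u_\ell\cdot h)^2.$$

Then $D(h)\le C(\Lambda/T+\tau_N)\,e^{\gamma\sigma(h)^2}$ for every $h$.

*Lemma 2.8:* There is a constant $C_2$ such that, if $R\ge C_2(\Lambda+M)$, the phase ends within $T$ periods with probability at most $1/4$.

*Proof:* Take $C_2\ge C_1$. Let $\mathcal G=\{s_{k-1}\le1/5,\ s_k\le1/5\}$. By Lemma 2.5, $\Pr(\mathcal G)\ge7/8$. Call $\ell_j$ *good* if $\Delta_{\ell_j}(z)\le R/N_j$. On $\mathcal G$, the arm $\ell_0$ is good by (6), and the norms $\|\cdot\|_{Y_{k-1},R}$ and $\|\cdot\|_{z,R}$ are within a factor of two.

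Suppose that $\mathcal G$ holds, $\ell_j$ is good, and $N_j\le T$. Use the norm $\sigma$ associated with $\ell_j$ and $N_j$, and put $\hat h=\hat Y_j-z$. We have $u_{\ell_j}\cdot\hat h=W_j/\sqrt{N_j}$. Also $|u_{\ell_j}\cdot(Y_k-z)|\le1/R$, so

$$|\hat Y_j-Y_k|\le\frac{1+|W_j|}{R\underline u}.$$

It follows that $\sigma(\hat h)\le2\kappa(1+|W_j|)$.

Since $\ell_{j+1}$ is best at $z+\hat h$, for every $h$ we have

$$\begin{aligned}\Delta_{\ell_{j+1}}(z+h)&\le\Delta_{\ell_{j+1}}(z+h)+\Delta_{\ell_{j+1}}(z+2\hat h-h)\\&=D(h)+D(2\hat h-h)-2D(\hat h).\end{aligned}$$

Apply Lemma 2.7, together with $\sigma(2\hat h-h)^2\le2\sigma(h)^2+64\kappa^2(1+W_j^2)$. This gives

$$\Delta_{\ell_{j+1}}(z+h)\le C(\Lambda/T+\tau_{N_j})\exp\big(\sigma(h)^2/8+W_j^2/4\big).$$

By the triangle inequality and $(a-b)^2\ge a^2/2-b^2$, the exponential factor in the charge at $y=z+h$ is at most $\exp(1+W_j'^2/4-\sigma(h)^2/8)$. Consequently,

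$$Q_{j+1}+N_{j+1}\Delta_{\ell_{j+1}}(z)\le CN_j(\Lambda/T+\tau_{N_j})\,e^{(W_j^2+W_j'^2)/4}. \tag{7}$$

Let $S$ be the sum of the left side of (7) over the epochs $j$ that are played, satisfy $N_j\le T$, and have $\ell_0,\dots,\ell_j$ all good. These conditions are decided before epoch $j$ begins. Taking expectations in (7) therefore gives $\mathsf E[S\,\mathbb 1_{\mathcal G}]\le C(\Lambda+M)$. For $C_2$ large, $\Pr(\mathcal G,\ S>R)\le1/8$.

On $\mathcal G\cap\{S\le R\}$, induction shows that after every epoch with $N_j\le T$, the next arm is good and the charges total at most $R$. The phase then does not end within $T$ periods. ∎

To finish, let $k_0$ be the smallest $k\ge1$ with $2^k\ge C_2(\Lambda+M)$. The phases use independent data, so phase $k$ starts by period $T$ with probability at most $4^{-(k-k_0)^+}$. By Lemma 2.6,

$$\mathrm{Regret}(z,T,\mathrm{MG})\le C\sum_{k\ge1}4^{-(k-k_0)^+}(2^k+k\Gamma)\le C(2^{k_0}+k_0^2\Gamma).$$

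Since $k_0^2\Gamma\le k_0^4+\Gamma^2\le C2^{k_0}+\Gamma^2$, the regret bound follows. The bound on $\mathsf E[M_T(Z)]$ is proved in Appendix B. ∎

### C. Lower Bounds: Proof of Theorem 2.3

Fix a policy $\Psi$ and write $\mathrm{Reg}(z)=\mathrm{Regret}(z,T,\Psi)$. Let $P_z$ be the law of the first $m$ periods given $Z=z$. The chain rule for relative entropy [21, Ch. 15] gives

$$\mathrm{KL}(P_z\|P_{z+h})=\frac12\sum_{i=1}^m\mathsf E\big[(u_{J_i}\cdot h)^2\mid Z=z\big].$$

For any event $F$, data processing bounds this below by $P_z(F)\log(1/P_{z+h}(F))-\log2$. Therefore

$$P_z(F)\ge\tfrac12\quad\Longrightarrow\quad P_{z+h}(F)\ge\tfrac14e^{-2\mathrm{KL}(P_z\|P_{z+h})}. \tag{8}$$

A single bad alternative has no prior mass, so we need a set of alternatives with controlled volume and location. For a given $R$, let $B_z$ denote the closed unit ball of $\|\cdot\|_{z,R}$.

*Lemma 2.9:* Suppose that $R\ge1$, $z$ is regular, $\Lambda_T(z)>R$, and $\mathrm{Reg}(z)\le R/64$. Then there exist $s\ge0$ and a bounded open interval $I$ containing $g(z)$ such that

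$$\mathrm{vol}\Big\{y\in z+(s+1)B_z:\ g(y)\in I,\ \mathrm{Reg}(y)\ge c_1Re^{7s^2/8}\Big\}\ \ge\ c\,e^{-9s^2/16}R\,|I|\,\mathrm{vol}(B_z).$$

*Proof:* Write $\|\cdot\|=\|\cdot\|_{z,R}$. Let $h^*$ maximize $D(h)e^{-\|h\|^2}$ subject to $u^*\cdot h=0$. Put $s=\|h^*\|$, and write the maximum as $R/t$. Since $\Lambda_T(z)>R$, we have $t<T$. By construction,

$$D(h)\le(R/t)\,e^{\|h\|^2}\quad\text{if }u^*\cdot h=0,\qquad\text{with equality at }h^*. \tag{9}$$

Lemma 2.4(b) gives $RD(h^*)\le s+s^2/4$, so

$$R^2/t\le\min\{1,\ (1+s)^2e^{-s^2}\}. \tag{10}$$

In particular, $t\ge1$. We will use only the first $m=\lfloor t\rfloor$ periods. Define

$$b=\frac{Re^{s^2/2}}{t(1+s)},\qquad V=\{h'\in B_z:\ |u^*\cdot h'|\le b\}.$$

By (10), $tb^2\le1$ and $bR\le1$. The body $B_z$ is convex and symmetric, and $|u^*\cdot h'|\le1/R$ on it. By the Brunn–Minkowski inequality [23], its parallel sections shrink as they move away from the origin. Hence

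$$\mathrm{vol}(V)\ge bR\,\mathrm{vol}(B_z). \tag{11}$$

We first show that the policy learns little about displacements $h\in\pm h^*+V$. Write $h=h_\perp+\alpha q$. Then $|\alpha|\le b$, and (5) gives $\|h_\perp\|\le\bar s:=s+1+\kappa$.

If $\Delta_\ell(z)\ge1/R$, the definition of the norm gives $(u_\ell\cdot h_\perp)^2\le2\bar s^2\Delta_\ell(z)/R$. If $\Delta_\ell(z)<1/R$, we apply (4) and (9) to $\pm h_\perp/\bar s$ and obtain $|u_\ell\cdot h_\perp|\le\bar s(\Delta_\ell(z)+eR/t)$. In both cases,

$$\tfrac12(u_\ell\cdot h)^2\le2\bar s^2\Big(\frac{\Delta_\ell(z)}R+\frac{e^2R^2}{t^2}\Big)+\kappa^2b^2.$$

Summing over $m$ periods, and using (10) and $\mathrm{Reg}(z)\le R/64$, we get

$$\mathrm{KL}(P_z\|P_{z+h})\le2\bar s^2\Big(\frac1{64}+\frac{e^2R^2}t\Big)+\kappa^2\le\frac{s^2}{16}+C. \tag{12}$$

Now take any $h'\in V$. By convexity, one of the vectors $h=h^*\pm h'$ has $D(h)\ge D(h^*)$. For this $h$, identity (4) shows that every arm satisfies

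$$\Delta_\ell(z+h)+\Delta_\ell(z-h)\ge D(h^*).$$

Thus, for one of the points $y=z\pm h$, the event $\sum_{i\le m}\Delta_{J_i}(y)\ge mD(h^*)/2$ has $P_z$-probability at least $1/2$. By (8), (9), and (12),

$$\mathrm{Reg}(y)\ge c\,tD(h^*)e^{-s^2/8}=c_1Re^{7s^2/8}.$$

For every $h'\in V$, then, one of the four points $z\pm h^*\pm h'$ has this much regret. Such points fill a volume of at least $\mathrm{vol}(V)/4$ within $z\pm h^*+V$, which is contained in $z+(s+1)B_z$.

Finally, for $h\in\pm h^*+V$, (9) gives

$$|g(z+h)-g(z)|\le D(h_\perp)+\kappa b\le b(1+s)e^{\bar s^2-s^2/2}+\kappa b<Cb\,e^{9s^2/16}.$$

Let $I$ be the open interval centered at $g(z)$ with this last radius. The lemma follows from (11). ∎

Different points $z$ may produce the same alternatives, and we must bound this overlap. For $R\ge1$ and an integer $n\ge1$, let $A_{R,n}$ consist of the points $z$ to which Lemma 2.9 applies with $s\in[n-1,n)$, and which satisfy $C'_0(1+|z|)^3\le R$. We use outer measure for these sets. Let

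$$F_{R,n}=\{y:\mathrm{Reg}(y)\ge c_1Re^{7(n-1)^2/8}\}.$$

*Lemma 2.10:* If $C'_0$ is large enough, then

$$\Pr(Z\in A_{R,n})\le Cn^{4d}e^{5n^2/8}\Pr(Z\in F_{R,n}).$$

*Proof:* We drop the subscripts $R,n$. Choose a maximal family of points $z_i\in A$ such that the sets $z_i+B_{z_i}/8$ are disjoint. The family is finite, since $A$ is bounded. Assign each $z\in A$ to an index $i$ for which $z+B_z/8$ meets $z_i+B_{z_i}/8$, and call the resulting classes $A_i$.

By Lemma 2.4(b), the norms at $z\in A_i$ and at $z_i$ are within a factor of two. Consequently,

$$z+(n+1)B_z\subset U_i:=z_i+5nB_{z_i},\qquad \mathrm{vol}(B_z)\ge2^{-d}\mathrm{vol}(B_{z_i}).$$

If $y\in U_i$, the norms at $y$ and $z_i$ are within a factor $11n$. The set $z_i+B_{z_i}/8$ then lies in $y+66n^2B_y$ and has volume at least $(88n)^{-d}\mathrm{vol}(B_y)$. By disjointness, no point belongs to more than $Cn^{3d}$ of the sets $U_i$.

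Within each $U_i$, we reduce to a one-dimensional covering problem using the values of $g$. The convex body $U_i$ contains a Euclidean ball of radius $1/(R\overline u)$, so its surface area is at most $dR\overline u\,\mathrm{vol}(U_i)$. Since $g$ is not constant on any open set, $\{g=\lambda\}\cap U_i$ lies in the boundary of the convex set $\{g\le\lambda\}\cap U_i$. Surface area is monotone under inclusion of convex sets [23], so this level set obeys the same bound.

The coarea formula [24] expresses the integral of $|\nabla g|$ over a set as the integral over $\lambda$ of the areas of its level sets. Since $|\nabla g|\ge\underline u$ almost everywhere, it gives

$$\mathrm{vol}\{y\in U_i:g(y)\in O\}\le d\kappa R\,|O|\,(5n)^d\,\mathrm{vol}(B_{z_i}) \tag{13}$$

for every open $O\subset\mathbb R$.

Let $O_i$ be the union of the intervals that Lemma 2.9 assigns to points of $A_i$. Any compact subset of $O_i$ can be covered by finitely many of these intervals, with no point covered more than twice. Summing Lemma 2.9 over such a cover, and taking the supremum over compact subsets, yields

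$$\mathrm{vol}(F\cap U_i)\ge c\,e^{-9n^2/16}R\,|O_i|\,\mathrm{vol}(B_{z_i}).$$

Since $g(A_i)\subset O_i$, comparison with (13) gives

$$\mathrm{vol}(A_i)\le Cn^de^{9n^2/16}\,\mathrm{vol}(F\cap U_i). \tag{14}$$

It remains to insert the prior. The slopes span $\mathbb R^d$, so

$$|h|\le C'\max_\ell|u_\ell\cdot h|\le C'\|h\|_{z_i,R}\sqrt{\Gamma(z_i)/R}.$$

Thus $U_i$ lies within distance $\theta n/(1+|z_i|)$ of $z_i$, where $\theta\to0$ as $C'_0\to\infty$. By Assumption 2.1(c), $\log p$ varies on $U_i$ by at most $2L\theta n(1+\theta n)$. This is at most $n^2/16$ when $C'_0$ is large. We can therefore replace volume by prior probability in (14) at the cost of a factor $e^{n^2/16}$. Summing over $i$ and using the overlap bound proves the lemma. ∎

We now sum over $R\in\{1,2,4,\dots\}$, using

$$\Lambda_T\le1+\sum_RR\,\mathbb 1\{\Lambda_T>R\},\qquad \sum_RR\,\mathbb 1\{R\le x\}\le2x.$$

If $\Lambda_T(z)>R$, then either $\mathrm{Reg}(z)>R/64$, or $C'_0(1+|z|)^3>R$, or $z$ belongs to some $A_{R,n}$. Lemma 2.10 gives

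$$\mathsf E[\Lambda_T(Z)]\le1+2C'_0\,\mathsf E(1+|Z|)^3+\Big(128+C\sum_{n\ge1}n^{4d}e^{5n^2/8-7(n-1)^2/8}\Big)\mathrm{Risk}(T,\Psi).$$

The series converges, which proves the first bound of Theorem 2.3. The second is proved in Appendix B. ∎

## III. The Possible Growth Rates

We now use Theorem 2.1 to see which rates can occur. The first result requires no smoothness or finiteness of the set of arms.

*Theorem 3.1 (A Gap Between $\log T$ and $\log^2T$):* Let Assumption 2.1 hold. If $d=1$, then $\mathrm{Risk}^*(T)\asymp\log T$. If $d\ge2$, then

$$c'\log^2T\le\mathrm{Risk}^*(T)\le C'\sqrt T\qquad(T\ge2).$$

If $d\ge2$ and $\mathcal L$ is finite, then $\mathrm{Risk}^*(T)\asymp\log^2T$.

The upper bounds here recover the orders known from [1], [3], [14]. The main assertion is the lower bound for every set of arms with $d\ge2$. It shows, for example, that no model in our class has risk of order $\log^{3/2}T$. Above $\log^2T$, there is a continuum of rates.

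*Theorem 3.2 (Rates Above the Gap):* Let $w:(0,1]\to(0,1]$ be nondecreasing, with $w(1)=1$ and $w(\delta)/\delta$ nonincreasing. There is a set of arms of the form (2), satisfying Assumption 2.1(a), such that under Assumption 2.1(b) and (c),

$$\mathrm{Risk}^*(T)\asymp\sum_{\substack{\delta\in\{1,1/2,1/4,\dots\}\\ T\delta^2w(\delta)^2\ge1}}\frac{\log\big(eT\delta^2w(\delta)^2\big)}{w(\delta)^2}.$$

Evaluating the sum gives the following examples.

| $w(\delta)$ | Order of $\mathrm{Risk}^*(T)$ |
|---|---|
| $1$ | $\log^2T$ |
| $(1+a^{-1}\log(1/\delta))^{-a}$, $a>0$ | $\log^{2+2a}T$ |
| $\delta^s$, $0<s\le1$ | $T^{s/(1+s)}$ |

### A. The Gap: Proof of Theorem 3.1

If $d=1$, only $h=0$ is admissible in (3), so $\Lambda_T=1$. The general upper bound follows from $\Lambda_T\le\sqrt T$.

Suppose that $\mathcal L$ is finite. At a regular $z$, let $\Delta$ be the gap of the second best arm. Consider $h$ with $u^*\cdot h=0$ and $D(h)>0$. A best arm $\ell$ at $z+h$ satisfies $u_\ell\cdot h=\Delta_\ell(z)+D(h)$. For $R\ge1/\Delta$, it follows that

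$$\|h\|^2_{z,R}\ge R\Delta/2+RD(h).$$

Hence $\Lambda_T(z)\le\min\{\sqrt T,\ 1+2(\log T)/\Delta\}$. The projection of $Z$ on any unit vector has a density bounded by $\int|\nabla p|<\infty$, so $\Pr(\Delta\le x)\le C'x$. Integration gives $\mathsf E[\Lambda_T(Z)]\le C'\log^2T$.

It remains to prove the lower bound for $d\ge2$. We first show that the level sets of $g$ must bend.

*Lemma 3.3:* If $d\ge2$, there is a ball $U$ with the following property. For all sufficiently small $\delta>0$, the regular points $z\in U$ that admit an $h$ with

$$\nabla g(z)\cdot h=0,\qquad|h|\le C'\delta,\qquad D(h)\ge c'\delta^2 \tag{15}$$

have volume at least $c'\delta$.

*Proof:* Fix $\lambda_0>\inf g$ and a point $z_1$ with $g(z_1)<\lambda_0$. Consider any $z_0$ with $g(z_0)=\lambda_0$. By convexity, $g$ increases at a rate bounded away from zero in the direction $z_0-z_1$, throughout a neighborhood of $z_0$. Choose orthonormal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, with $y$ in this direction. The map $(x,y)\mapsto(x,g(x,y))$ is then locally bi-Lipschitz. The level sets are locally graphs $y=\psi(x,\lambda)$, where $\psi$ is Lipschitz and concave in $x$.

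Suppose that the level set $\{g=\lambda_0\}$ were locally a hyperplane at every $z_0$. Let $H$ be a supporting hyperplane of $\{g\le\lambda_0\}$. Then $H\cap\{g=\lambda_0\}$ would be nonempty, closed, and relatively open in $H$, and hence equal to $H$. Every $f_\ell$ would be bounded above on $H$, so every slope would be normal to $H$. This contradicts the spanning assumption.

For some $z_0$, therefore, there are $x$, a unit vector $\mathbf e$, and $r>0$ such that

$$2\psi(x,\lambda_0)-\psi(x+r\mathbf e,\lambda_0)-\psi(x-r\mathbf e,\lambda_0)>0,$$

with $x+[-2r,2r]\mathbf e$ inside the coordinate neighborhood. By continuity, this expression remains at least $c'$ for all nearby parallel lines and all nearby levels $\lambda$.

On each such line, the derivative of the concave function $\chi(\xi)=\psi(x+\xi\mathbf e,\lambda)$ drops by at least $c'$ on $[-r,r]$. It thus drops by at least $c'\delta$ on some interval $[\xi_0,\xi_0+\delta]$ with $|\xi_0|\le r$. Let $\xi\in[\xi_0-\delta,\xi_0)$ be such that $z=(x+\xi\mathbf e,\chi(\xi))$ is regular. Then $h=3\delta(\mathbf e,\chi'(\xi))$ is orthogonal to $\nabla g(z)$, and $z+h$ lies above the graph by

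$$\chi(\xi)+3\delta\chi'(\xi)-\chi(\xi+3\delta)\ge c'\delta^2.$$

Hence (15) holds. Each line and level contributes an interval of length $\delta$. Fubini's theorem and the bi-Lipschitz change of variables give the volume bound. ∎

Next, we remove the points at which these alternatives might be unusually cheap to rule out. Let $m(z)=\sup_{h\ne0}D(h)/|h|^2$. We claim that, for all large $\lambda$,

$$\mathrm{vol}\{z\in U:m(z)>\lambda\}\le C'/\lambda. \tag{16}$$

Vectors with $|h|\ge1$ contribute at most $2\overline u$ to $m(z)$. For $r\le1$, convexity and nonnegativity imply that $\tau(r)$ is at most $2^d$ times the average of $D$ over the ball of radius $2r$. Let $\nu$ be the Laplacian of $g$, which is a locally finite nonnegative measure. By Green's formula, the average of $D$ over the sphere of radius $r$ is a dimensional constant times $\int_0^r\nu(B(z,\xi))\xi^{1-d}\,d\xi$, where $B(z,\xi)$ is a Euclidean ball. Therefore

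$$\tau(r)/r^2\le C\sup_{0<\xi\le2}\nu(B(z,\xi))/\xi^d.$$

For a finite measure, the Hardy–Littlewood inequality [25, Thm. 7.4] bounds the volume on which this supremum exceeds $\lambda$ by $C/\lambda$ times the total mass. Restricting $\nu$ to a bounded neighborhood of $U$ proves (16).

Take $\lambda=C'/\delta$ with a sufficiently large constant. By Lemma 3.3 and (16), both (15) and $m(z)\le\lambda$ hold on a set of prior probability at least $c'\delta$. At such a point, optimizing over the displacement in (4) gives $\Delta_\ell(z)\ge|u_\ell-u^*|^2/(4\lambda)$. The vector $h$ in (15) thus satisfies

$$\|h\|^2_{z,R}\le4\lambda R|h|^2\le C'_1R\delta.$$

Set $R=(\log T)/(4C'_1\delta)$. If $T$ is large and $\delta\ge T^{-1/5}$, then

$$Re^{\|h\|^2_{z,R}}\le RT^{1/4}<c'T\delta^2\le TD(h).$$

Hence, for some fixed $\delta_0>0$,

$$\Pr\Big(\Lambda_T(Z)>\frac{\log T}{4C'_1\delta}\Big)\ge c'\delta,\qquad T^{-1/5}\le\delta\le\delta_0.$$

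Integrating this tail bound gives $\mathsf E[\Lambda_T(Z)]\ge c'\log^2T$ for large $T$. Theorem 2.1 completes the proof. ∎

### B. Rates Above the Gap: Proof of Theorem 3.2

Extend $w$ by $w(\delta)=1$ for $\delta>1$. The integers $k_i=\lfloor\log_2(1/w(2^{-i}))\rfloor$ start at zero and have increments in $\{0,1\}$. Let $\rho$ be the law of a number in $[0,1]$ with independent binary digits, whose $i$th digit is fair if $k_i>k_{i-1}$ and is zero otherwise. Let $S$ be the support of $\rho$. Counting dyadic intervals gives, uniformly over $\xi\in S$ and $0<\delta\le1$,

$$\rho([\xi-\delta,\xi+\delta])\asymp w(\delta),\qquad |\{x:\mathrm{dist}(x,S)\le\delta\}|\asymp\delta/w(\delta). \tag{17}$$

The first relation also holds for $\delta>1$.

Define $g_0(x)=\int(x-\xi)^+\rho(d\xi)$. For each $v\in[0,1]$, include an arm with slope $(1,v)$ and intercept $\min_{x\in[0,1]}(g_0(x)-vx)$. Assumption 2.1(a) holds, and $g(z_1,x)=z_1+g_0(x)$. At a regular $z=(z_1,x)$, write $v^*=g_0'(x)$. The admissible displacements in (3) are $h_y=y(-v^*,1)$, and

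$$(1,v)\cdot h_y=(v-v^*)y,\qquad D(h_y)=g_0(x+y)-g_0(x)-v^*y.$$

Write $\varepsilon=\varepsilon(\delta)=\delta w(\delta)$. If $\mathrm{dist}(x,S)\le\delta$, then (17) and the monotonicity properties of $w$ give

$$D(h_y)\le C\varepsilon(1+y^2/\delta^2),\qquad \max\{D(h_{3\delta}),D(h_{-3\delta})\}\ge c\varepsilon. \tag{18}$$

If the distance is exactly $\delta$, then $D(h_y)=0$ for $|y|\le\delta$, so the term $1$ in (18) can be dropped.

By (4) and (18), every arm satisfies

$$(v-v^*)^2\le C(\varepsilon/\delta^2)(\Delta_v(z)+\varepsilon),$$

and the last $\varepsilon$ can be dropped when the distance is exactly $\delta$. Therefore

$$\|h_y\|^2_{z,R}\le CR\varepsilon\,y^2/\delta^2 \tag{19}$$

if either $\mathrm{dist}(x,S)=\delta$, or $\mathrm{dist}(x,S)\le\delta$ and $R\le1/\varepsilon$. Conversely, by (17), a best arm at one of $x\pm3\delta$ has $|v-v^*|\ge cw(\delta)$ and $\Delta_v(z)\le3\delta|v-v^*|$. Thus

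$$\|h_y\|^2_{z,R}\ge cR\varepsilon\,y^2/\delta^2\qquad\text{for }R\ge1/\varepsilon. \tag{20}$$

We substitute these estimates into (3), with $C_3$ a sufficiently large constant.

- If $\mathrm{dist}(x,S)=\delta$, only $|y|\ge\delta$ matters. Then (18) and (20) give $\Lambda_T(z)\le1+C\varepsilon^{-1}\log(e+T\varepsilon^2)$.
- If also $T\varepsilon^2\ge C_3$, then taking $|y|=3\delta$ in (18) and (19) gives $\Lambda_T(z)\ge c\varepsilon^{-1}\log(T\varepsilon^2)$.
- For large $T$, define $\delta_T$ by $T\varepsilon(\delta_T)^2=C_3$. If $\mathrm{dist}(x,S)\le\delta_T$, then (18) and (19) show that $R=1/\varepsilon(\delta_T)$ violates the condition in (3). Hence $\Lambda_T(z)\asymp\sqrt T$.

Points with $\mathrm{dist}(x,S)>1$ contribute $O(\log T)$ to $\mathsf E[\Lambda_T(Z)]$. At the other points,

$$\Lambda_T(z)\asymp\lambda\big(\max\{\mathrm{dist}(x,S),\delta_T\}\big),\qquad \lambda(\delta)=\frac{\log(eT\varepsilon(\delta)^2)}{\varepsilon(\delta)}.$$

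Halving $\delta$ divides $\varepsilon(\delta)$ by a factor between 2 and 4. Within $[\delta_T,1]$, it therefore multiplies $\lambda$ by a factor between $3/2$ and 4, provided $C_3$ is large. Consequently,

$$\Lambda_T(z)\asymp\sum_{\text{dyadic }\delta\in[\delta_T,1]}\lambda(\delta)\,\mathbb 1\{\mathrm{dist}(x,S)\le\delta\}.$$

The density of $Z_2$ is bounded above and away from zero on $[-1,2]$. Taking expectations and using (17) gives the sum in the theorem, restricted to $\delta\ge\delta_T$. The omitted terms are bounded in number and comparable to the last retained term. The term $\delta=1$ absorbs the $\log T$ in Theorem 2.1. Bounded values of $T$ affect only the constants. ∎

## IV. Discussion and Future Research

Under Assumption 2.1, the rates $\log T$, $\log^2T$, and $\sqrt T$ are instances of one formula. Playing the best arm reveals one linear functional of the parameter, and following it costs order $\log T$. Any higher order of growth comes from the bending of the level sets of the optimal reward $g$. In one dimension the level sets cannot bend, which explains the result of [1]. In two or more dimensions they must, and this costs at least order $\log^2T$.

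Several questions remain. Our lower-bound constants deteriorate at least exponentially in $d$, and we have not addressed the cost of computing the charges in MG. The lower bound uses a density that is positive everywhere. Under a prior with restricted support, the alternatives in (3) may be impossible, and the formula must be modified. Finally, when slopes can approach zero, the information from the best arm can be arbitrarily weak, and our separation of the risk into two terms no longer applies.

## Appendix A: Proof of Lemma 2.7

The hypotheses imply $\Delta_\ell(z)\le1/\sqrt N\le1/R$. We first show that $u_\ell$ is close to $u^*$. Put $r_0=\max\{1,4/\underline u\}$. Since $R^2$ is a power of two not exceeding $T$,

$$\tau(r_0/R)\le r_0^3\tau_{R^2}\le r_0^3M/R^2.$$

Applying (4) to displacements of length $r_0/R$ gives

$$|u_\ell-u^*|\le1/r_0+r_0^2M/R\le\underline u/2$$

when $C_1$ is large. Thus $u_\ell\cdot q\ge1/2$.

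Fix $h=h_\perp+\alpha q$, and write $\sigma=\sigma(h)$ and $B=(\Lambda/T)e^{\gamma\sigma^2}$. By Lemma 2.4(a) and (5),

$$\|2h_\perp\|^2_{z,\Lambda}\le4(\Lambda/R)(1+\kappa)^2\sigma^2\le\gamma\sigma^2,$$

again for $C_1$ large. Definition (3) then bounds $D(\pm h_\perp)$ and $D(2h_\perp)$ by $B$. From (4), $|u_\ell\cdot h_\perp|\le1/\sqrt N+B$. Since $u_\ell\cdot h=u_\ell\cdot h_\perp+\alpha\,u_\ell\cdot q$, we obtain

$$|\alpha|\le2(1+\sigma)/\sqrt N+2B.$$

The function $D$ is convex and $\tau$ is $2\overline u$-Lipschitz. Therefore

$$\begin{aligned}D(h)&\le\tfrac12D(2h_\perp)+\tfrac12D(2\alpha q)\\&\le CB+\tau\big(r_0(1+\sigma)/\sqrt N\big)\\&\le CB+r_0^3(1+\sigma)^3\tau_N.\end{aligned}$$

The result follows from $(1+\sigma)^3\le Ce^{\gamma\sigma^2}$. ∎

## Appendix B: The Logarithmic Terms in Theorems 2.2 and 2.3

For a unit vector $\mathbf e$, let

$$G_{\mathbf e,r}(z)=g(z+r\mathbf e)+g(z-r\mathbf e)-2g(z).$$

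On each line parallel to $\mathbf e$, this is the convolution of the second-derivative measure of $g$ with the kernel $(r-|\xi|)^+$. The kernel has integral $r^2$, and the measure has mass at most $2\overline u$.

*Upper bound.* On almost every such line, $p$ is bounded by the integral of $|\nabla p|$ along the line. Hence

$$\mathsf E[G_{\mathbf e,r}(Z)]\le2\overline u\,r^2\int|\nabla p|\le C'r^2.$$

The ball of radius $r$ lies in the convex hull of the points $\pm r\sqrt d\,\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors. Thus $\tau(r)\le\sum_iG_{\mathbf e_i,r\sqrt d}(z)$, and $\mathsf E[\tau(r)]\le C'r^2$. It follows that

$$\mathsf E[\tau_N]\le\sum_{i\ge0}8^{-i}\,\mathsf E\big[\tau(2^{i+1}/\sqrt N)\big]\le C'/N.$$

Summing over powers of two gives $\mathsf E[M_T(Z)]\le C'\log T$.

*Lower bound.* The slopes are not all equal, so $g$ is not affine. For some $\mathbf e$, the nonnegative measure $\partial^2_{\mathbf e}g$ therefore has positive mass on a ball. If $U$ is this ball enlarged by one unit, then $\int_UG_{\mathbf e,r}\ge c'r^2$ for all $r\le1$.

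Fix a period $t$ and take $r=1/\sqrt t$. Every arm satisfies

$$\Delta_\ell(z+r\mathbf e)+\Delta_\ell(z-r\mathbf e)\ge G_{\mathbf e,r}(z).$$

Over the first $t$ periods, $\mathrm{KL}(P_z\|P_{z\pm r\mathbf e})\le\overline u^2/2$. By (8), the expected regrets in period $t$ at $z+r\mathbf e$ and $z-r\mathbf e$ sum to at least $cG_{\mathbf e,r}(z)$. We integrate over $z\in U$ and use the positive lower bound on $p$ over bounded sets. The Bayes risk in period $t$ is then at least $c'/t$, and summing over $t\le T$ gives $c'\log T$. ∎
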